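\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Pattern control by a spatially uniform diffusivity]{Pattern control by a spatially uniform diffusivity, and its minimal time in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the bistable equation $\partial_tm-\mu(t)\Delta m=f(m)$ under the constraint $|m|\le1$. The controls are the boundary values and a positive diffusivity that is constant in space and unrestricted in size. In every dimension, these controls steer any admissible state arbitrarily close to any admissible pattern, in a sufficiently long time.

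We then study the minimal control time on the unit interval, for initial data of one sign. For $f(m)=m-m^3$, the least time needed to create $N$ equal stripes in a window of length $\ell$ around a fixed interior point is asymptotic to $(N-1)\log(1/\ell)$ as $\ell\to0$, uniformly in $N\ge2$. When the stripes fill the interval, it lies between $(\pi/8-o(1))N$ and $\pi N/4+O(1)$, and it remains of order $N$ if the diffusivity may vary in space with bounded contrast. The number of stripes that can be created per unit time in a fixed interior window is determined by a conformal modulus, up to a factor $4/3$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation and main results}
A spatial pattern can be imposed on a reaction-diffusion process by building it into the medium. In this article we ask which patterns can be produced when the medium stays homogeneous, and how long this takes.

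Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a smooth, bounded and connected open set. We consider
\begin{equation}\label{eq}
\begin{cases}
\partial_tm-\operatorname{div}(\mu\nabla m)=f(m)&\text{in }\Omega\times(0,T),\\
m=a&\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Initial data, targets and boundary controls are \emph{admissible} if they take values in $[-1,1]$. The nonlinearity is bistable:
\begin{equation}\label{bistable}
f\in C^2([-1,1]),\qquad f(\pm1)=0,\qquad yf(y)>0\ \text{ for }0<|y|<1,\qquad f'(0)>0 .
\end{equation}
Admissible data therefore give $|m|\le1$. No condition is imposed on $\int_{-1}^1f$. Two rates will appear,
\[
\lambda:=f'(0),\qquad \Lambda:=\sup_{0<|y|\le1}\frac{f(y)}{y}\ge\lambda .
\]
For the Allen--Cahn nonlinearity $f(m)=m-m^3$ both are equal to $1$.

The second control is the diffusivity $\mu$. It is measurable, and bounded above and away from zero on bounded time intervals, but these bounds are not prescribed. We say that $\mu$ has \emph{contrast at most $R$} if
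\begin{equation}\label{contrast}
\underline\mu(t)\le\mu(x,t)\le R\,\underline\mu(t)
\end{equation}
for some function $\underline\mu$. Our main case is $R=1$, that is, a \emph{uniform} diffusivity $\mu=\mu(t)$.

Ruiz-Balet and Zuazua \cite{RZ} introduced this control problem for $d=1$ and $\int_{-1}^1f=0$. With a uniform diffusivity they connect periodic steady states having different numbers of maxima. With a general $\mu(x,t)$ they approach every steady state of the heterogeneous equation, and hence a class of step functions subject to sign and balance conditions. Their trajectories slowly follow paths of steady states, and the control time is not estimated. The first three open problems of \cite{RZ} concern unbalanced nonlinearities, several space dimensions and the minimal time.

Theorem~\ref{T1} shows that approximate controllability needs no heterogeneity. A uniform diffusivity with one switch brings the state close to any admissible target, in any dimension and for any $f$ satisfying \eqref{bistable}.

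The cost is time, and our main results measure it on the interval $(0,1)$, for initial data of one sign. Theorem~\ref{T2} bounds from both sides the least time needed to create $N$ stripes. When $\lambda=\Lambda$, the bounds are asymptotically equal for patterns that occupy a small part of the domain, and they differ asymptotically by a factor $2$ for patterns that fill it. Theorem~\ref{T3} is an inequality without error terms that limits every sign pattern produced by a uniform diffusivity. Theorem~\ref{T4} shows that a diffusivity of bounded contrast gains at most a constant factor as $N\to\infty$. The lower bounds hold however large or small the diffusivity is.

\subsection{Applications and earlier work}
A uniform diffusivity models a global action on the medium, such as a change of temperature. The results say that such an action can replace a patterned substrate. They also say that, in one dimension, each stripe costs a definite amount of reaction time, which fast diffusion cannot replace.

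For a fixed diffusivity, state constraints produce positive waiting times \cite{LTZ,PZ} and barriers to controllability \cite{PTZ,RZ0}. A space-dependent multiplicative control on the reaction term can move existing sign changes to prescribed positions \cite{CFK,FNT}. In our setting the sign changes have to be created. By Sturm's principle \cite{An} they must enter through the boundary, and our lower bounds quantify the cost of carrying them inside. We do not know of earlier estimates of the minimal time for \eqref{eq} in terms of the number of stripes.

A square with diagonal $(0,1)$ appears below. The same square describes the reachable states of the linear heat equation \cite{MRR,DE,HO}, and we use that theory for one upper bound. Our lower bounds use no analyticity of the state. The sources of the other tools are indicated where they are used.

\subsection{Structure}
\begin{enumerate}
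\item Section~\ref{S2} states the results and explains the mechanisms behind them.
\item Section~\ref{S3} contains the proofs.
\item Section~\ref{S4} lists what remains open.
\end{enumerate}

\section{Core phenomena and main results}\label{S2}

\subsection{Uniform diffusivity $\mu(t)$ and arbitrary patterns}
When $\mu$ is very large, \eqref{eq} behaves like the heat equation. A boundary control can then write almost any shape into the domain, although the constraint forces its amplitude to be tiny. When $\mu$ is very small, the equation decouples into ordinary differential equations, and the instability of $0$ amplifies what has been written.

\begin{theorem}[Approximate controllability]\label{T1}
Let $d\ge1$, let $m_0$ be admissible and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $v\in C(\overline\Omega;[-1,1])$. For all sufficiently large $T$ there are an admissible $a$ and a piecewise constant $\mu(t)$ with one switch such that
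\[
\|m(T)-v\|_{L^\infty(\Omega)}\le\epsilon .
\]
If $v$ has Lipschitz constant $k$, every $T\ge C(\Omega,f,\epsilon)(1+k)$ is large enough.
\item[(b)] Let $v\in L^\infty(\Omega;[-1,1])$, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. For all sufficiently large $T$ there are controls of the same type, with $|a|\le\epsilon$ and $a=0$ outside $\Gamma$, such that $\|m(T)-v\|_{L^2(\Omega)}\le\epsilon$.
\item[(c)] For every measurable $E\subset\Omega$ there are an admissible $a$ and a uniform $\mu(t)>0$, defined for all $t>0$, such that
\[
\|m(t)-(\chi_E-\chi_{\Omega\setminus E})\|_{L^2(\Omega)}\le\epsilon\qquad\text{for all large }t .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Unlike the final states in \cite{RZ}, those in (a) and (b) need not be steady states. In (c) the pattern is maintained by letting $\mu(t)$ decay.
\end{remark}

\subsection{The minimal controllability time}
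For the rest of this section $\Omega=(0,1)$, and \emph{the initial datum has one sign}: $m_0\ge0$ or $m_0\le0$. This includes all constant states. Some such assumption is needed, since otherwise $m_0$ could already be the target.

By a \emph{trajectory} we mean a weak solution
\[
m\in C([0,T];L^2_{\rm loc}(0,1))\cap L^2(0,T;H^1_{\rm loc}(0,1))
\]
of the differential equation in \eqref{eq}, with $m(0)=m_0$ and $|m|\le1$. The lower bounds hold for all trajectories, so they require no regularity of the boundary control.

Divide an interval $K\subset[0,1]$ into $N$ consecutive intervals $K_1,\dots,K_N$ of equal length. A state \emph{displays $N$ stripes on $K$} if $(-1)^jm\ge1/2$ on the middle half of each $K_j$. Let $T_N^R(K)$ be the infimum of the times at which some trajectory with contrast at most $R$ displays $N$ stripes on $K$. We write $T_N=T_N^1$.

\begin{theorem}[Minimal time for a uniform diffusivity]\label{T2}
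Let $m_0$ have one sign.
\begin{enumerate}
\item[(a)] Fix $x_*\in(0,1)$, let $K_\ell$ be the interval with centre $x_*$ and length $\ell$, and put $L=\log(1/\ell)$. There are $C,\ell_0>0$, depending only on $x_*$ and $f$, such that for all $\ell<\ell_0$ and all $N\ge2$,
\[
\frac{N-1}{\Lambda}\,(L-\log L-C)\ \le\ T_N(K_\ell)\ \le\ \frac{N-1}{\lambda}\,(L+C).
\]
In particular, if $\lambda=\Lambda$, then
\[
T_N(K_\ell)\sim\frac{N-1}{f'(0)}\,\log\frac1\ell\qquad\text{as }\ell\to0,\text{ uniformly in }N\ge2 .
\]
\item[(b)] As $N\to\infty$,
\[
\frac{\pi N}{8\Lambda}\,(1-o(1))\ \le\ T_N([0,1])\ \le\ \frac{\pi N}{4\lambda}+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A dilation of the domain can be absorbed into $\mu$. Thus (a) also gives the time needed to create a fixed stripe pattern in the middle of an interval of length $D\to\infty$. If $\lambda=\Lambda$, this time is asymptotic to $(N-1)\log D/f'(0)$.
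\end{remark}

\subsection{Arbitrary sign patterns}
Let $\Diamond=\{x+iy:|x-\frac12|+|y|<\frac12\}$. By the Schwarz--Christoffel formula, there is a conformal map $w$ from $\Diamond$ onto the unit disc whose restriction to the diagonal is the increasing function $w:[0,1]\to[-1,1]$ given by
\begin{equation}\label{w}
w'=\varpi\sqrt{1-w^4},\qquad w(\tfrac12)=0,\qquad \varpi=\int_{-1}^1\frac{dr}{\sqrt{1-r^4}} .
\end{equation}
For distinct $x,y\in[0,1]$ set
\[
\beta(x,y)=\frac{|w(x)-w(y)|}{1-w(x)w(y)},\qquad G(x,y)=-\log\beta(x,y).
\]
Then $G$ is the Green function of $\Diamond$, restricted to the diagonal. We have $0<\beta\le1$, and $\beta=1$ if one of the points is $0$ or $1$.

\begin{theorem}[Product inequality]\label{T3}
Let $m$ be a trajectory with uniform diffusivity and initial datum of one sign. If $m(\cdot,T)$ alternates in sign at points $0<x_1<\dots<x_n<1$, then
\begin{equation}\label{product}
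\prod_{j=1}^n|m(x_j,T)|\ \le\ e^{n\Lambda T}\prod_{i<j}\beta(x_i,x_j)^{3/2}.
\end{equation}
\end{theorem}

The reaction contributes $n$ factors to the right-hand side, while the stripes hinder one another through about $n^2/2$ factors. This is why the time grows linearly with $n$.

The inequality nearly determines the best possible production rate. Let $K\subset(0,1)$ be a compact interval of positive length. Let $M(K)$ be the number such that $\Diamond\setminus K$ is conformally equivalent to $\{1<|z|<e^{M(K)}\}$. Let $\mathcal N(T)$ be the largest $n$ for which some trajectory with uniform diffusivity alternates in sign at time $T$ at $n$ points of $K$, with $|m|\ge1/2$ at each of them. The spacing of the points is now free.

\begin{corollary}\label{C1}
If $m_0$ has one sign, then
\[
\frac{\lambda}{M(K)}\le\liminf_{T\to\infty}\frac{\mathcal N(T)}T\le\limsup_{T\to\infty}\frac{\mathcal N(T)}T\le\frac43\,\frac{\Lambda}{M(K)} .
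\]
\end{corollary}

\subsection{Heterogeneous diffusivity $\mu(x,t)$ of bounded contrast}
The linear growth persists for diffusivities that are merely measurable in space.

\begin{theorem}\label{T4}
Let $m_0$ have one sign. For every $R\ge1$,
\[
\frac1{27\Lambda\sqrt R}\le\liminf_{N\to\infty}\frac{T_N^R([0,1])}N\le\limsup_{N\to\infty}\frac{T_N^R([0,1])}N\le\frac{\pi}{4\lambda}.
\]
\end{theorem}

\subsection{A model variant}
The equation $\partial_sm-\Delta m=\xi(s)f(m)$, with a positive multiplicative control $\xi$, is also considered in \cite{RZ}. The substitution $dt=\xi(s)\,ds$ turns it into \eqref{eq} with $\mu=1/\xi$. Theorems~\ref{T1}(a), \ref{T1}(b), \ref{T2} and \ref{T3} therefore apply to it, with the control cost $\int\xi\,ds$ in place of $T$.

\section{Proofs}\label{S3}

\subsection{Preliminary results}
Extend $f$ to a compactly supported $C^2$ function on $\mathbb R$, and let $\Phi_t$ be the flow of $\dot y=f(y)$. The function
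\[
h(y)=y\exp\int_0^y\Big(\frac{\lambda}{f(r)}-\frac1r\Big)dr
\]
is an increasing $C^1$ diffeomorphism from $(-1,1)$ onto $\mathbb R$, with $h'(0)=1$ and $h'f=\lambda h$. Hence $h(\Phi_t(y))=e^{\lambda t}h(y)$. It follows that
\begin{equation}\label{koenigs}
\Phi_T(e^{-\lambda T}y)\longrightarrow h^{-1}(y)\quad\text{as }T\to\infty,\text{ uniformly for bounded }y,
\end{equation}
and that there is a constant $C_f\geq 1$ such that
\begin{equation}\label{amplify}
|\Phi_T(y)|\ge\tfrac34\quad\text{whenever}\quad C_fe^{-\lambda T}\le|y|\le1 .
\end{equation}
The flow preserves signs, and $h^{-1}$ is bounded and uniformly continuous.

All upper bounds come from the next lemma. Its barriers are of the kind used to study the generation of interfaces \cite{AHM}.

\begin{lemma}\label{L1}
Let $U$ be a smooth solution of $\partial_sU=\Delta U$ on $\overline\Omega\times(-\infty,0]$ with $|U|\le1$. Put $g=U(\cdot,0)$, and let $m_0$ be admissible.
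\begin{enumerate}
\item For every $\eta>0$ there are $t_1>0$, a uniform $\mu(t)$ and an admissible $a$ such that
\begin{equation}\label{sandwich}
\Phi_t(g-\eta)\le m(\cdot,t_1+t)\le\Phi_t(g+\eta)\qquad\text{for all }t\ge0 .
\end{equation}
\item For all $T,\epsilon>0$ there are a piecewise constant $\mu(t)$ with one switch and an admissible $a$ such that $\|m(T)-\Phi_T(g)\|_\infty\le\epsilon$.
\end{enumerate}
In both cases the values of $a(x,\cdot)$ are of the form $U(x,s)$ or $\Phi_t(g(x))$.
\end{lemma}

\begin{proof}
On $(0,t_1)$ take $\mu=S/t_1$ and $a(\cdot,t)=U(\cdot,\mu(t-t_1))$. The difference $m-U(\cdot,\mu(t-t_1))$ solves the heat equation with diffusivity $\mu$, source $f(m)$ and zero boundary values. Writing $\Delta_D$ for the Dirichlet Laplacian, we get
\[
\|m(t_1)-g\|_\infty\le2\|e^{S\Delta_D}1\|_\infty+t_1\|f\|_\infty\le\eta/2
\]
for $S$ large and $t_1$ small.

At time $t_1+t$ take $a=\Phi_t(g)$. Define
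\[
B(t)=\|\Delta g\|_\infty+\|\nabla g\|_\infty^2\|\Phi_t''/\Phi_t'\|_\infty,\qquad
r(t)=\frac\eta2+\int_0^t\mu(t_1+\tau)B(\tau)\,d\tau .
\]
The function $B$ is locally bounded. For $W_\pm=\Phi_t(g\pm r(t))$ we compute
\[
\partial_tW_\pm-\mu\Delta W_\pm-f(W_\pm)=\mu\,\Phi_t'\Big(\pm B-\Delta g-\frac{\Phi_t''}{\Phi_t'}|\nabla g|^2\Big).
\]
So $W_+$ is a supersolution, $W_-$ is a subsolution, and $W_-\le m(\cdot,t_1+t)\le W_+$. Choosing $\mu>0$ so small that $r\le\eta$ for all times proves (1).

For (2), a small constant $\mu$ gives \eqref{sandwich} for $t\le T-t_1$. Take $\eta$ and $t_1$ small, and use the continuity of $(t,y)\mapsto\Phi_t(y)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
In (a) and (b) we may replace $v$ by $(1-\epsilon')v$, with $\epsilon'$ small in terms of $\epsilon$ and $|\Omega|$. Then $h(v)$ is bounded.

\smallskip
(a) By the Weierstrass theorem in the variables $e^{x_1},\dots,e^{x_d}$, there is
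\[
P(x)=\sum_{j\in\{0,\dots,n\}^d}c_je^{j\cdot x}\qquad\text{with}\qquad\|h^{-1}(P)-v\|_\infty\le\epsilon/4 .
\]
The function $U=e^{-\lambda T}\sum_jc_je^{j\cdot x+|j|^2s}$ solves the heat equation. If $T$ is large, it is bounded by $1$ for $s\le0$. Lemma~\ref{L1}(2) and \eqref{koenigs} give the first assertion.

Suppose that $v$ has Lipschitz constant $k$. Then $h(v)$ extends to a cube containing $\Omega$, with supremum at most $C_\epsilon$ and Lipschitz constant at most $C_\epsilon k$. By Jackson's theorem we can take $n\le C_\epsilon(1+k)$, with $|P|\le C_\epsilon$ on the cube. Expanding in Chebyshev polynomials gives $\sum_j|c_j|\le C_\epsilon C^n$. Thus $|U|\le1$ once $\lambda T\ge Cn+C_\epsilon$. The error in \eqref{koenigs} depends only on $T$ and $\|P\|_\infty$, so the bound on the time follows.

\smallskip
(b) Consider the solutions $U_0$ of the heat equation that vanish for $s\le-1$ and have boundary values in $C_c^\infty(\Gamma\times(-1,0))$. Their values at $s=0$ are dense in $L^2(\Omega)$. This is the classical approximate controllability of the heat equation, a consequence of Holmgren's theorem. Choose $U_0$ such that $h^{-1}(U_0(\cdot,0))$ is close to $v$ in $L^2$. Apply Lemma~\ref{L1}(2) and \eqref{koenigs} to $U=e^{-\lambda T}U_0$. The boundary control is supported in $\Gamma$, is $O(e^{-\lambda T})$ before the switch, and vanishes after it.

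\smallskip
(c) Take compact sets $E_+\subset E$ and $E_-\subset\Omega\setminus E$ such that $|\Omega\setminus(E_+\cup E_-)|<\epsilon^2/8$. As in (a), there is a solution $U$ satisfying the hypotheses of Lemma~\ref{L1} with $\pm g>0$ on $E_\pm$. Apply Lemma~\ref{L1}(1) with $\eta<\min_{E_+\cup E_-}|g|$. Then $m(t)\to\pm1$ uniformly on $E_\pm$. \qed

\subsection{Proof of Theorem \ref{T3}}
We use a maximum principle in $n$ space variables. The product of the alternating parts of $m$ vanishes when two neighbouring points meet, as in the theory of non-colliding diffusions \cite{KM}. We test its Hessian in the direction that moves neighbours in opposite senses. For two points this is the device of \cite{IL,AC}.

Put $\mathcal G(x_1,\dots,x_n)=\sum_{i<j}G(x_i,x_j)$ and $\partial_*=\sum_j(-1)^j\partial_{x_j}$.

\begin{lemma}\label{L2}
For $0<x_1<\dots<x_n<1$ one has $\frac32|\nabla\mathcal G|^2\le\partial_*^2\mathcal G$.
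\end{lemma}

\begin{proof}
Both sides scale in the same way under dilations of $x$. We may therefore normalise \eqref{w} to $(w')^2=1-w^4$, so that $w''=-2w^3$. Write $w_i=w(x_i)$, $G_{ij}=G(x_i,x_j)$ and $\partial_i=\partial_{x_i}$.

\smallskip
\emph{Step 1. The three-point terms cancel.} Put $w=\tanh(\theta/2)$. Then
\[
(\theta')^2=4\cosh\theta,\qquad G_{ij}=-\log\tanh\frac{|\theta_j-\theta_i|}2,\qquad\partial_iG_{ij}=\frac{\theta_i'}{\sinh(\theta_j-\theta_i)} .
\]
The terms of $|\nabla\mathcal G|^2$ that involve three given indices add up to
\[
8\sum_{\rm cyclic}\frac{\cosh\theta_i}{\sinh(\theta_j-\theta_i)\sinh(\theta_k-\theta_i)} .
\]
This vanishes, because $\sum_{\rm cyclic}\cosh\theta_i\sinh(\theta_k-\theta_j)=0$. Cancellations of this type are familiar from Calogero--Sutherland systems. Hence
\[
|\nabla\mathcal G|^2=\sum_{i<j}A_{ij},\qquad A_{ij}:=(\partial_iG_{ij})^2+(\partial_jG_{ij})^2 .
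\]

\emph{Step 2. The two-point terms.} Fix $i<j$, and put $D=1-w_iw_j$ and $\beta=(w_j-w_i)/D$. Differentiation gives
\[
\partial_i\beta=-\frac{(1-w_j^2)w_i'}{D^2},\qquad\partial_i^2\beta=\frac{2(1-w_j^2)(w_i^3-w_j)}{D^3}.
\]
The derivatives in $x_j$ follow by antisymmetry. From these formulas,
\[
A_{ij}=\frac{2(1-w_i^2)(1-w_j^2)(1+w_iw_j)}{(w_j-w_i)^2D},\qquad
P_{ij}:=-\frac{(\partial_i^2+\partial_j^2)\beta}{\beta}=\frac{2(1-w_i^2w_j^2)}{D^2}.
\]
We also have
\[
(\partial_i^2+\partial_j^2)G_{ij}=A_{ij}+P_{ij},\qquad-2\partial_i\partial_jG_{ij}=\kappa_{ij}+Q_{ij},
\]
where
\[
\kappa_{ij}:=\frac{2w_i'w_j'}{(w_j-w_i)^2},\qquad Q_{ij}:=\frac{2w_i'w_j'}{D^2}.
\]
Since $(1-w_i^4)(1-w_j^4)\le(1-w_i^2w_j^2)^2$, we have $0\le Q_{ij}\le P_{ij}$. Multiplying the inequalities
\[
\sqrt{(1-w_i^2)(1-w_j^2)}\le D,\qquad1+w_iw_j\le\sqrt{(1+w_i^2)(1+w_j^2)}
\]
shows that $A_{ij}\le\kappa_{ij}$. Therefore
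\begin{equation}\label{reduce}
\partial_*^2\mathcal G-\tfrac32|\nabla\mathcal G|^2
=\sum_{i<j}\Big(P_{ij}-\tfrac12A_{ij}-(-1)^{j-i}(\kappa_{ij}+Q_{ij})\Big)
\ge\frac12\sum_{i<j}\kappa_{ij}-2\sum_{\substack{i<j\\ j-i\text{ even}}}\kappa_{ij}.
\end{equation}

\emph{Step 3. Even pairs carry at most a quarter of the sum.} Put
\[
q=(w')^{-1/2},\qquad\rho(x,y)=q(x)q(y)\big(w(y)-w(x)\big),
\]
so that $\kappa_{ij}=2\rho(x_i,x_j)^{-2}$. The derivative $q'=w^3(1-w^4)^{-3/4}$ is increasing, so $q''/q\ge0$. Since $q^2w'=1$, the function $\rho(x,\cdot)$ solves $\phi''=(q''/q)\phi$, with value $0$ and slope $1$ at $x$. Its slope is thus at least $1$ to the right of $x$.

For $x<y$, the difference $\rho(x,\cdot)-\rho(y,\cdot)$ solves the same equation. At $y$ it is positive and has nonnegative slope, so it is nondecreasing beyond $y$. Hence
\[
\rho(x,z)\ge\rho(x,y)+\rho(y,z)\qquad(x<y<z).
\]
Using $(r_1+r_2)^{-2}\le\frac18(r_1^{-2}+r_2^{-2})$, we obtain
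\[
\kappa_{i,i+2k}\le\tfrac18(\kappa_{i,i+k}+\kappa_{i+k,i+2k}).
\]
When we sum over $i$ and $k$, each pair occurs at most twice on the right. So the right-hand side of \eqref{reduce} is nonnegative.
\end{proof}

We now prove the theorem. Use the time variable $s=\int_0^t\mu$, which ranges over an interval $[0,S]$, and put $u=e^{-\Lambda t}m$.

The equation reads $m_s-m_{xx}=f(m)/\mu$, with $1/\mu$ bounded and independent of $x$. Interior regularity, applied to $m$ and then to $m_x$, shows that $m$, $m_x$ and $m_{xx}$ are continuous on $(0,1)\times(0,S]$. By the definition of $\Lambda$,
\begin{equation}\label{log}
\partial_s\log|u|\le(\log|u|)_{xx}+\big((\log|u|)_x\big)^2\qquad\text{where }u\ne0 .
\end{equation}
This holds for almost every $s$. As the right-hand side is continuous, it holds at every $s>0$ for the left Dini derivatives. Moreover, by the localised Duhamel formula, the part of $u$ with sign opposite to $m_0$ tends to zero locally uniformly as $s\to0$.

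To avoid the singularities of $\mathcal G$, we shift the points apart. Fix a small $\epsilon>0$ and a sign $\varsigma=\pm1$. Let $J=[(n+1)\epsilon,1]$, and let $\beta_J$ and $\mathcal G_J$ be obtained from $\beta$ and $\mathcal G$ by the affine identification of $J$ with $[0,1]$. For $1\le p\le q\le n$ define
\[
Y_{pq}=\{(y_p,\dots,y_q):\ y_j\in J,\ y_{j+1}-y_j\ge\epsilon\},
\]
\[
Z_{pq}(y,s)=\prod_{j=p}^q\big(\varsigma(-1)^ju(y_j-j\epsilon,s)\big)_+\prod_{p\le i<j\le q}\beta_J(y_i,y_j)^{-3/2}.
\]
All the points $y_j-j\epsilon$ lie in $[\epsilon,1-\epsilon]$. We claim that $Z_{pq}\le1$, and argue by induction on $q-p$. For $p=q$ this is the bound $|u|\le1$.

Let $q>p$. The function $Z_{pq}$ is continuous on the compact set $Y_{pq}\times[0,S]$, with value zero at $s=0$. It vanishes when $y_{j+1}-y_j=\epsilon$, because two factors then require opposite signs at the same point. If $y_p$ is the left end of $J$, then $\beta_J(y_p,y_j)=1$ for $j>p$, so $Z_{pq}\le Z_{p+1,q}\le1$. The right end is treated in the same way.

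Suppose that $Z_{pq}>1$ somewhere. For small $\gamma>0$, the function $\log Z_{pq}-\gamma s$ has a positive maximum at a point with $s>0$ and $y$ in the interior of $Y_{pq}$. The first and second order conditions at this point give
\[
(\log|u|)_x(y_j-j\epsilon)=-\tfrac32\partial_j\mathcal G_J,\qquad
\sum_{j=p}^q(\log|u|)_{xx}(y_j-j\epsilon)\le-\tfrac32\partial_*^2\mathcal G_J .
\]
Summing \eqref{log} over $j$ and using Lemma~\ref{L2}, we reach the contradiction
\[
\gamma\le\tfrac32\big(\tfrac32|\nabla\mathcal G_J|^2-\partial_*^2\mathcal G_J\big)\le0 .
\]
Thus $Z_{1n}\le1$. Choose $\varsigma$ to match the signs of $m(x_j,T)$, take $y_j=x_j+j\epsilon$, and let $\epsilon\to0$. This gives \eqref{product}. \qed

\subsection{A monotonicity formula for $N$ stripes}
The sharp constant in Theorem~\ref{T2}(a) requires giving different weights to different stripes. The argument below is a one-dimensional, $N$-phase relative of Caffarelli's two-phase monotonicity formula \cite{Ca}, combined with exponential weights as in \cite{Da}. The weights in the next lemma are those used for nodal partitions in \cite{BKS}.

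For $\omega>0$ and an open interval $I$, let $\sigma_\omega(I)$ be the first Dirichlet eigenvalue of $-\partial_y^2+\omega^2y^2$ on $I$.

\begin{lemma}\label{L3}
For each $N\ge2$ there are $p_1,\dots,p_N>0$ with sum $1$ such that
\[
\sum_{j=1}^Np_j\,\sigma_\omega\big((z_{j-1},z_j)\big)\ge(2N-1)\,\omega
\]
for all $\omega>0$ and all $-\infty\le z_0<z_1<\dots<z_N\le\infty$.
\end{lemma}

\begin{proof}
By scaling and domain monotonicity we may take $\omega=1$, $z_0=-\infty$ and $z_N=\infty$. Let $\psi$ be the $L^2$-normalised Hermite function with eigenvalue $2N-1$. Let $z^*=(z_1^*,\dots,z_{N-1}^*)$ be its zeros, and let $p_j$ be the integral of $\psi^2$ over its $j$-th nodal interval. Denote the sum in the statement by $\Sigma(z)$.

For a convex potential, the first Dirichlet eigenvalue is convex under Minkowski combinations of convex domains \cite[Section 6]{BL}. Half-lines are covered by passing to the limit. Hence $\Sigma$ is convex on $\{z_1<\dots<z_{N-1}\}$.

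At $z^*$, the normalised ground state on the $j$-th interval is $|\psi|/\sqrt{p_j}$, and $\Sigma(z^*)=2N-1$. Hadamard's formula gives
\[
\partial_{z_j}\Sigma(z^*)=-p_j\frac{\psi'(z_j^*)^2}{p_j}+p_{j+1}\frac{\psi'(z_j^*)^2}{p_{j+1}}=0 .
\]
So $z^*$ is a global minimum.
\end{proof}

\begin{prop}\label{P1}
Let $m$ be a trajectory with contrast at most $R$ and initial datum of one sign. Let $K$ have centre $x_*$ and length $\ell$, where $\ell\le\delta<\min(x_*,1-x_*)$, and divide it into $N\ge2$ equal intervals $K_j$. For either choice of $\varsigma=\pm1$ put
\[
\mathfrak m=\min_j\int_{K_j}\big(\varsigma(-1)^jm(x,T)\big)_+^2\,dx .
\]
Then, for all $0<b_0<b_1$,
\begin{equation}\label{mono}
\mathfrak m\,e^{-2\Lambda T}\big(e^{-b_1\ell^2/8}-e^{-b_1\delta^2/2}\big)^2
\le2e^{-b_0\delta^2/2}+\Big(\frac{b_0}{b_1}\Big)^{\frac{2N-1}{2\sqrt R}} .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1. Reduction to smooth coefficients.} Take an open interval $J$ with $[x_*-\delta,x_*+\delta]\subset J\Subset(0,1)$. Mollifying $\mu$ and $\underline\mu$ preserves \eqref{contrast}. Let $m_k$ solve the equation on $J$ with mollified coefficient $\mu_k$, initial datum $m_0$, and $m_k-m\in L^2(0,T;H_0^1(J))$.

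Then $|m_k|\le1$, and $m_k$ is classical in $J\times(0,T]$. Since $(\mu_k-\mu)m_x\to0$ in $L^2(J\times(0,T))$, the energy estimate gives $m_k(T)\to m(T)$ in $L^2(J)$. The argument below only uses the equation on $J$, and \eqref{mono} is stable under this convergence. So we may assume that $\mu$ and $\underline\mu$ are smooth and that $m$ is classical.

\smallskip
\emph{Step 2. The weight.} Put $y=x-x_*$ and $u=e^{-\Lambda t}m$. Define $b(t)>0$ on $[0,T]$ by
\[
\dot b=4R\underline\mu\,b^2,\qquad b(T)=b_1 .
\]
Let $t_0$ be the time at which $b=b_0$, or $t_0=0$ if $b(0)>b_0$. For $|y|\le\delta$ set
\[
\omega=\sqrt R\,b,\qquad\eta=e^{-b\delta^2/2},\qquad\zeta=e^{-by^2/2}-\eta .
\]
We have $\mu\zeta_y^2\le\frac14\dot b\,y^2(\zeta+\eta)^2$ and $\zeta_t=\frac12\dot b\,(\delta^2\eta-y^2(\zeta+\eta))$. Since $\eta+2\zeta\le2$,
\begin{equation}\label{weight}
\mu\zeta_y^2+\zeta\zeta_t\le\frac{\dot b}4\big(y^2(\eta^2-\zeta^2)+2\delta^2\eta\zeta\big)\le-\underline\mu\,\omega^2y^2\zeta^2-\dot\eta .
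\end{equation}

\emph{Step 3. The monotone quantity.} Put $v_j=(\varsigma(-1)^ju)_+$. For a partition $-\delta=z_0\le z_1\le\dots\le z_N=\delta$ and $t\in[t_0,T]$ define
\[
E_j(z,t)=\int_{z_{j-1}}^{z_j}\zeta^2v_j^2\,dy,\qquad\widetilde E_j=E_j+2\eta(t)-2e^{-b_0\delta^2/2}.
\]
Then $\widetilde E_j\le E_j\le1$. With the weights of Lemma~\ref{L3}, consider the continuous function
\[
\mathcal F(t)=\max_z\prod_{j=1}^N\big(\widetilde E_j(z,t)\big)_+^{p_j}.
\]

Fix $t>t_0$ with $\mathcal F(t)>0$, and let $z$ be a maximiser. All the $E_j$ are positive, so the points $z_j$ are distinct. Moreover $u(z_j,t)=0$ for $0<j<N$. Otherwise, a small displacement of $z_j$ would increase one of $E_j,E_{j+1}$ and leave the other unchanged. Thus $\zeta v_j$ vanishes at both ends of $I_j=(z_{j-1},z_j)$.

Where $v_j>0$ we have $\partial_tv_j\le\partial_y(\mu\partial_yv_j)$. Differentiate with $z$ fixed, integrate by parts, and use \eqref{weight} and $\int_{I_j}v_j^2\le1$:
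\[
\partial_tE_j\le-2\int_{I_j}\mu\,\big((\zeta v_j)_y\big)^2+2\int_{I_j}(\mu\zeta_y^2+\zeta\zeta_t)v_j^2
\le-2\underline\mu\,\sigma_\omega(I_j)E_j-2\dot\eta .
\]
Hence $\partial_t\widetilde E_j\le-2\underline\mu\,\sigma_\omega(I_j)\widetilde E_j$ at time $t$. The same partition is a competitor at earlier times. By Lemma~\ref{L3}, the upper left Dini derivative of $\mathcal F$ therefore satisfies
\[
D^-\mathcal F\le-2(2N-1)\underline\mu\,\omega\,\mathcal F=-\frac{2N-1}{2\sqrt R}\,\frac{\dot b}b\,\mathcal F .
\]
This is also true when $\mathcal F(t)=0$. So $b^{(2N-1)/(2\sqrt R)}\mathcal F$ is nonincreasing on $[t_0,T]$.

\smallskip
\emph{Step 4. The end points.} If $t_0=0$, then $\mathcal F(t_0)=0$, because $m_0$ has one sign and $N\ge2$. Otherwise $b(t_0)=b_0$ and $\mathcal F(t_0)\le1$. In both cases
\[
\mathcal F(T)\le(b_0/b_1)^{(2N-1)/(2\sqrt R)}.
\]
At time $T$, take for $z_1,\dots,z_{N-1}$ the points that separate the intervals $K_j$. Each $E_j$ is then at least the left-hand side of \eqref{mono}, and $\mathcal F(T)\ge\min_jE_j-2e^{-b_0\delta^2/2}$.
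\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\emph{(a), lower bound.} Fix $\delta<\min(x_*,1-x_*)$. If $m(T)$ displays $N$ stripes on $K_\ell$, then $\mathfrak m\ge\ell/(8N)$. Apply Proposition~\ref{P1} with
\[
R=1,\qquad b_1=N/\ell^2,\qquad b_0=4NL/\delta^2 .
\]
For $\ell$ below a threshold independent of $N$, we have $b_0<b_1$ and $e^{-b_1\delta^2/2}\le\frac12e^{-N/8}$. Thus
\[
\frac{\ell}{32N}\,e^{-N/4}e^{-2\Lambda T}\le2\ell^{2N}+\Big(\frac{4L\ell^2}{\delta^2}\Big)^{N-1/2}\le3\Big(\frac{4L}{\delta^2}\Big)^{N}\ell^{2N-1}.
\]
Taking logarithms gives $\Lambda T\ge(N-1)L-\frac N2\log L-CN$. The bound follows because $N\le2(N-1)$.

\smallskip
\emph{(a), upper bound.} Let $z_1,\dots,z_{N-1}$ be the points that divide $K_\ell$ into $N$ equal intervals. Write
\[
P(x)=\prod_{i=1}^{N-1}(e^x-e^{z_i})=\sum_{k=0}^{N-1}c_ke^{kx}.
\]
Since $\sum_k|c_k|e^k\le(2e)^{N-1}$, the function $U=\pm(2e)^{1-N}\sum_kc_ke^{kx+k^2s}$ satisfies the hypotheses of Lemma~\ref{L1}.

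Let $x$ lie in the middle half of the $j$-th interval. The $k$-th point $z_i$ on either side of $x$ is at distance at least $k\ell/(4N)$. Using $(N-1)!\ge(N/e)^{N-1}$, we get
\[
|P(x)|\ge\Big(\frac\ell{4N}\Big)^{N-1}(j-1)!\,(N-j)!\ge\Big(\frac\ell{8N}\Big)^{N-1}(N-1)!\ge\Big(\frac\ell{8e}\Big)^{N-1}.
\]
The sign of $P$ alternates from one interval to the next. By \eqref{amplify} and Lemma~\ref{L1}(2),
\[
\lambda T_N(K_\ell)\le(N-1)\log(16e^2/\ell)+\log C_f .
\]

\emph{(b), lower bound.} Apply Theorem~\ref{T3} at the midpoints $x_j=(j-\frac12)/N$. It gives
\begin{equation}\label{energy}
\Lambda T\ge\frac3{4N}\sum_{i\ne j}G(x_i,x_j)-\log2 .
\end{equation}
Approximating $G$ from below by continuous functions with compact support in $(0,1)^2$ shows that
\[
\liminf_{N\to\infty}\frac1{N^2}\sum_{i\ne j}G(x_i,x_j)\ge\int_0^1\!\!\int_0^1G .
\]
To compute the integral, consider $V(x+iy)=\pi(x-|y|)(1-x-|y|)$. It vanishes on $\partial\Diamond$, and $-\Delta V$ is $2\pi$ times the length measure on the diagonal. So $V$ is the Green potential of that measure:
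\[
\int_0^1G(x,x')\,dx'=\pi x(1-x),\qquad\int_0^1\!\!\int_0^1G=\frac\pi6 .
\]
Now \eqref{energy} yields $\Lambda T\ge(\pi/8-o(1))N$.

\smallskip
\emph{(b), upper bound.} For $s\le0$ put $r(s)=(1-4\pi Ns)^{-1}$ and
\[
U(x,s)=-\operatorname{Im}\Big[e^{i\pi N/2}\,r^{1/2}\exp\Big(\pi Nr\,\big(x-\tfrac12+\tfrac i2\big)^2\Big)\Big].
\]
This solves the heat equation, because $r'=4\pi Nr^2$. For $x\in[0,1]$ we have
\[
|U|\le e^{-\pi Nr\,x(1-x)}\le1,\qquad U(x,0)=-e^{-\pi Nx(1-x)}\sin(\pi Nx).
\]
On the middle half of the $j$-th interval, $(-1)^jU(\cdot,0)\ge2^{-1/2}e^{-\pi N/4}$. By \eqref{amplify} and Lemma~\ref{L1}(2), $\lambda T_N([0,1])\le\pi N/4+\log(\sqrt2\,C_f)$. \qed

\subsection{Proof of Corollary \ref{C1}}
The minimum of $\iint G\,d\nu\,d\nu$ over probability measures $\nu$ on $K$ is $M(K)$. This is the classical relation between Green capacity and conformal modulus \cite{ST}. By weak compactness and truncation of $G$, any $n$ points of $K$ satisfy
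\[
\sum_{i\ne j}G(x_i,x_j)\ge(M(K)-o(1))\,n^2\qquad\text{as }n\to\infty,
\]
uniformly in the choice of the points. As in \eqref{energy}, Theorem~\ref{T3} gives $\Lambda T\ge(\frac34M(K)-o(1))n$. This proves the upper bound on $\mathcal N(T)$.

For the lower bound we use the theorem of Hartmann and Orsoni \cite{HO}. For the heat equation on an interval, with $L^2$ Dirichlet controls at both ends, the states reachable from zero in any positive time are exactly the restrictions of the square-integrable holomorphic functions on the square having that interval as a diagonal. By the closed graph and open mapping theorems, the control can be chosen with norm at most a constant times the $L^2$ norm of the target on the square.

Let $\Diamond_\delta$ be the square with diagonal $(-\delta,1+\delta)$. Let $\Psi$ map $\Diamond_\delta\setminus K$ conformally onto $\{1<|z|<e^{M_\delta}\}$, commuting with complex conjugation and with $|\Psi|\to1$ at $K$. Its boundary values on the two sides of $K$ are $e^{\pm i\vartheta}$, where $\vartheta$ runs monotonically over $[0,\pi]$. Hence
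\[
g_n=\tfrac12(\Psi^n+\Psi^{-n})
\]
is continuous across $K$, and so holomorphic in $\Diamond_\delta$. It is real on the diagonal, bounded by $e^{nM_\delta}$, and equal to $\cos n\vartheta$ on $K$.

Steer the heat equation on $(-\delta,1+\delta)$ from zero at $s=-1$ to $g_n$ at $s=0$, using real controls, and extend the solution by zero to $s<-1$. By interior regularity it is smooth on $[0,1]\times(-\infty,0]$ and bounded there by $C_\delta e^{nM_\delta}$. Divide by this bound, and apply Lemma~\ref{L1}(2) and \eqref{amplify}. We obtain $\mathcal N(T)\ge n+1$ whenever $\lambda T\ge nM_\delta+C_\delta'$. Finally, $M_\delta\to M(K)$ as $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{T4}}
The upper bound follows from $T_N^R\le T_N$ and Theorem~\ref{T2}(b).

Suppose that $m(T)$ displays $N$ stripes on $[0,1]$. Let $K$ consist of $n=\lfloor N/10\rfloor$ consecutive stripes, as close as possible to the centre. Its length is $\ell=n/N\le1/10$, and $\mathfrak m\ge1/(8N)$ for the appropriate sign $\varsigma$. Put $\tau=n/\sqrt R$, and apply Proposition~\ref{P1} to these $n$ stripes with
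\[
\delta=\tfrac14,\qquad b_0=32\tau,\qquad b_1=\tau/\ell^2 .
\]
Then $b_0/b_1\le0.32<e^{-1}$. For large $N$ we also have $e^{-b_1\delta^2/2}\le\frac12e^{-\tau/8}$. Hence
\[
\frac{e^{-\tau/4}e^{-2\Lambda T}}{32N}\le2e^{-\tau}+e^{1/2-\tau}\le4e^{-\tau},
\]
so that $\Lambda T\ge\frac38\tau-\frac12\log(128N)$. Since $3/80>1/27$, the lower bound follows. \qed

\section{Open problems and perspectives}\label{S4}

\noindent\textbf{1. The constant for a fixed window.}
We have not determined the constant in Theorem~\ref{T2}(b) or in Corollary~\ref{C1}. It is natural to ask whether, for the Allen--Cahn equation, \eqref{product} holds with exponent $2$ up to a factor $e^{o(n^2)}$. That would give $\mathcal N(T)\sim T/M(K)$, and would show that one switch is asymptotically optimal for this problem. Our lower bounds use only the inequality $yf(y)\le\Lambda y^2$, and not the concavity of $f$ on $(0,1)$.

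\medskip
\noindent\textbf{2. Other nonlinearities.}
If $\Lambda>\lambda$, the two sides of Theorem~\ref{T2}(a) differ asymptotically by the factor $\Lambda/\lambda$. A control that keeps the stripes at intermediate amplitude might then be faster than ours.

\medskip
\noindent\textbf{3. Several space dimensions.}
The time bound in Theorem~\ref{T1}(a) is linear in the Lipschitz constant of the target. For $d=1$ and small $\epsilon$ this order is optimal, by Theorem~\ref{T2}(b) applied to $-\sin(\pi Nx)$. Both of our lower bounds rely on the ordering of points on a line, and we do not know the optimal order for $d\ge2$.

\medskip
\noindent\textbf{4. Restrictions on the diffusivity.}
We do not claim that the power of $R$ in Theorem~\ref{T4} is optimal. If $\mu$ is confined to a prescribed compact subinterval of $(0,\infty)$, the lower bounds remain valid but the constructions do not apply. Describing the reachable patterns in that case remains open.

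\end{document}
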